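\documentclass[aps,pre,preprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Proof of bi-stability and multi-stability of mixed states\\ in neural networks storing hierarchical patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a Hebbian network that stores extensively many clusters, each made of $s$ correlated binary patterns. Toya, Fukushima, Kabashima and Okada predicted from a replica-symmetric theory that one cluster can support two mixed states, with a first-order transition between them. We prove that this happens, without assuming replica symmetry. For $s=3$, at explicit values of the correlation and the loading rate, two mixed states coexist behind extensive energy barriers, and their energies cross as the loading rate varies. For every sufficiently large odd $s$ and a suitable correlation, the transition occurs in the ground state and the low-temperature Gibbs measure of the whole network. Next, we show that two is not the limit. For suitable large clusters generated from graded parents, any prescribed number of mixed states coexist, and the ground state passes through all of them by first-order transitions. Finally, we prove that two mixed states never coexist if the cross-talk is replaced by Sherrington--Kirkpatrick couplings.
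\end{abstract}

\maketitle

\section{Introduction}

A network that stores its memories as distributed patterns can express the kinship of two items by the overlap of their patterns. Hebbian learning of a cluster of related patterns then creates an attractor that was never presented, and that overlaps all members of the cluster equally. Since the work of Amari \cite{Amari} and Fontanari \cite{Fontanari}, this mixed state has served as a model of a concept formed from examples. It is natural to ask how many representations of one concept a network can hold.

Toya, Fukushima, Kabashima and Okada \cite{TFKO} gave an unexpected answer. Using the self-consistent signal-to-noise analysis (SCSNA) \cite{SF} and simulations, they found two mixed states $\eta$ and $\tilde\eta$ of the same cluster, which differ in the amount of cross-talk they carry. They inferred a first-order transition inside the retrieval phase. Their equations have no second state when the cross-talk is modelled by spin glass couplings. Both states were recently examined by dynamical mean-field theory \cite{CK}.

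These findings do not settle whether the two states exist as separate valleys of the energy. The SCSNA is equivalent here to the replica-symmetric theory, which is not expected to be exact at zero temperature \cite{AGS}, and the predicted barrier is only about $0.1\%$ of the energy. Hysteresis in a simulation can also be caused by shallow local minima.

Known rigorous results concern other questions. Energy barriers have been established around stored patterns \cite{Newman,FST}, and mixed states of independent patterns have been constructed at vanishing loading rate \cite{Gayrard}. For independent patterns the limiting free energy is now known to exist \cite{BD} and is given by a Parisi-type formula \cite{Ali}, which leaves open the number of its maximizers. Stojnic \cite{Stojnic} has estimated the capacity for correlated examples in a Gaussian version of the model. To our knowledge, neither the coexistence of two mixed states of one cluster nor a transition between them has been proved.

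The aim of this paper is to prove both, and to find out how far the phenomenon extends. First, we bound the energy of the binary network from both sides. The bounds are close enough to resolve the barrier for clusters of three patterns at explicit parameters (Theorem~\ref{t:three}). For large odd clusters with a suitable correlation, they give a true equilibrium transition (Theorem~\ref{t:large}). Next, we construct two-stage hierarchies with graded parents that have arbitrarily many mixed states and arbitrarily many equilibrium transitions (Theorem~\ref{t:many}). In the discussion we show that spin glass couplings allow at most one mixed state, whatever the law of the parents (Theorem~\ref{t:sk}).

Several tools are borrowed. The reduction of binary patterns to finitely many condensed ones and a Gaussian remainder appears in \cite{Ali,BD}. Gaussian comparison was applied to Hopfield ground states in \cite{Stojnic13}. Our construction of deep states uses Bolthausen's conditioning \cite{Bolthausen} and the incremental method of \cite{Subag,Montanari}; the closest version is \cite{MZ}. The idea of proving a discontinuity by excluding intermediate values of the order parameter is used as in \cite{BC}.

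\section{Model}

We consider $N$ neurons $x_i=\pm1$ with the dynamics
\begin{equation}
x_i\ \longmapsto\ \sgn\Big(\sum_{j\ne i}J_{ij}x_j\Big),\qquad
J_{ij}=\frac1N\sum_{\mu=1}^p\sum_{\nu=1}^s\xi_i^{\mu,\nu}\xi_j^{\mu,\nu},
\label{dyn}
\end{equation}
where $\sgn(0)=1$. The cluster size $s\ge3$ is odd, and $p/N$ tends to the loading rate $\alpha>0$. The parents $\pi_i^\mu\in[-1,1]$ are independent and have a common symmetric law with second moment $b^2\in(0,1)$. Given the parents, the components of the patterns are independent, with
\begin{equation}
\Pr[\xi_i^{\mu,\nu}=\pm1]=\frac{1\pm\pi_i^\mu}{2}.
\end{equation}
The choice $\pi_i^\mu=\pm b$ is Model 1 of \cite{TFKO}. For other laws we speak of graded parents, as in \cite{PV}. In all cases the vector $\xi_i^\mu=(\xi_i^{\mu,\nu})_\nu$ has covariance $(1-b^2)\mathrm{Id}+b^2\one\one^{\mathsf T}$, where $\one=(1,\dots,1)$. The eigenvalues, and their total multiplicities per neuron, are
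\begin{equation}
\lambda_1=1+(s-1)b^2,\quad \lambda_2=1-b^2,\qquad \alpha_1=\alpha,\quad\alpha_2=(s-1)\alpha .
\end{equation}
Note that $\lambda_1\alpha_1+\lambda_2\alpha_2=s\alpha$.

The overlaps of a state with cluster $\mu$ form the vector $m^\mu=N^{-1}\sum_ix_i\xi_i^\mu\in\mathbb R^s$. We write $\bar m^\mu$ for the mean of its components, $\bar m=\bar m^1$, and $M=\max_\mu|\bar m^\mu|$. The energy is $-Ne(x)/2$, where
\begin{equation}
e(x)=\frac1N\sum_{i\ne j}J_{ij}x_ix_j=\sum_\mu|m^\mu|^2-\frac{ps}N .
\label{depth}
\end{equation}
We call $e(x)$ the depth of $x$. The abbreviation w.h.p.\ means with probability tending to one as $N\to\infty$, all other parameters being fixed.

An open interval $I\subset(0,1)$ is a \emph{mixed valley} if there are $m\in I$ and $\delta>0$ with the following property. For every $\varepsilon>0$, w.h.p.\ there is a state $x$ such that
\begin{equation}
\max_\nu|m^{1,\nu}(x)-m|\le\varepsilon\qquad\text{and}\qquad e(x)\ge e(x')+\delta
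\end{equation}
for \emph{every} state $x'$ whose $\bar m(x')$ is within $\delta$ of an end point of $I$.

Thus $x$ is a symmetric mixed state, and any path of single flips that takes it out of $\{\bar m\in I\}$ must climb an energy $\delta N/2$. The deepest state of $\{\bar m\in I\}$ is a fixed point of eq.~(\ref{dyn}), if ties are broken in favour of more $+1$'s. By coexistence of $n$ mixed states we mean the existence of $n$ disjoint mixed valleys.

A $\delta$-ground state is a state with $e(x)\ge\max e-\delta$. We say that $M$ \emph{jumps across $\ell$} in $[\alpha_-,\alpha_+]$ if, for some $\delta>0$ and each $\alpha$ in this interval, w.h.p.\ all $\delta$-ground states satisfy
\begin{equation}
M\ge\delta,\qquad |M-\ell|\ge\delta,
\end{equation}
with $M>\ell$ when $\alpha=\alpha_-$ and $M<\ell$ when $\alpha=\alpha_+$. This is what we mean by a first-order transition inside the retrieval phase. At any inverse temperature $\beta>2\log2/\delta$, the Gibbs measure gives exponentially small weight to all other states, so it shows the same jump.

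\section{Two-sided bounds on the energy}

Let $\xi^\mu$ denote the vector of cluster $\mu$ at one site, let $S=\one\cdot\xi^1$, and let $z$ be an independent standard normal variable with density $\varphi$. We put $m_0=\E|S|/s$ and
\begin{gather}
K(\sigma)=\E|S+\sigma z|,\qquad W(\sigma)=K'(\sigma)=2\E\varphi(S/\sigma),\\
m(\sigma)=\frac1s\E[S\sgn(S+\sigma z)]=\frac{K(\sigma)-\sigma W(\sigma)}s,\\
P(W,\alpha)=\max_{\substack{c_1,c_2\ge0\\ c_1^2+c_2^2=1}}\ \sum_{k=1}^2\lambda_k\big(c_k^2W^2+2c_kW\sqrt{\alpha_k}\big).
\label{P}
\end{gather}
The function $P$ is convex in $W$ and convex in $\sqrt\alpha$.

The SCSNA assigns the depth $sm(\sigma)^2+P(W(\sigma),\alpha)$ to the overlap $m(\sigma)$. Indeed, with $U=W/(m\sigma)$, this expression is stationary in $\sigma$ when $(m\sigma)^2=\sum_k\alpha_k\lambda_k^2/(1-\lambda_kU)^2$, which is the equation for the cross-talk variance in \cite{TFKO}. We will not use this fact, but it explains the form of the bounds.

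For a state $x$ and a set $\cC$ of clusters, let $v_1,v_2$ be the norms of the projections of $(m^\mu)_{\mu\notin\cC}$ on the eigenspaces of $\lambda_1,\lambda_2$. For $v=(v_1,v_2)$ we write
\begin{equation}
\sigma_v=(\lambda_1v_1^2+\lambda_2v_2^2)^{1/2},\qquad D(v)=\sqrt{\alpha_1\lambda_1}\,v_1+\sqrt{\alpha_2\lambda_2}\,v_2 .
\end{equation}
The first bound constrains all states at once (see Appendix~\ref{a:upper}).

\begin{proposition}\label{p:upper}
For every $\varepsilon>0$ the following holds w.h.p. For each state $x$ there is a set $\cC\ni1$ of clusters, of size bounded independently of $N$, such that
\begin{equation}
\sum_{\mu\in\cC}u^\mu\cdot m^\mu+v'\cdot v\ \le\
\E\Big|\sum_{\mu\in\cC}u^\mu\cdot\xi^\mu+\sigma_{v'}z\Big|+D(v')+\varepsilon\,|(u,v')|
\label{upper}
\end{equation}
for all test vectors $u^\mu\in\mathbb R^s$ $(\mu\in\cC)$ and $v'\in[0,\infty)^2$.
\end{proposition}

The second bound produces deep symmetric states (see Appendix~\ref{a:lower}). Define $\vartheta\in(0,1)$ and $\Gamma$ by
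\begin{equation}
\frac{2\vartheta}{1+\vartheta^2}=\sqrt{\frac\pi2}\,W(\sigma),\qquad
\Gamma=\frac{1+\vartheta^2/3}{\sqrt{1+\vartheta^2}} .
\label{Gamma}
\end{equation}

\begin{proposition}\label{p:lower}
For every $\sigma>0$ and $\varepsilon>0$, w.h.p.\ there is a state $x$ with
\begin{equation}
\max_\nu|m^{1,\nu}(x)-m(\sigma)|\le\varepsilon,\qquad
e(x)\ge s\,m(\sigma)^2+P\big(W(\sigma),\Gamma^2\alpha\big)-\varepsilon .
\end{equation}
\end{proposition}

In words, the network attains the SCSNA depth of a slightly smaller loading rate. We always have $0.94<\Gamma<1$ and $\Gamma\ge1-\vartheta^2/6$. In particular $\Gamma\ge0.996$ if $W\le0.237$, and $\Gamma\to1$ as $W\to0$. Once the model is fixed, $\varepsilon$ can be taken as small as we like in both propositions. We therefore omit it from the inequalities below.

To use Proposition~\ref{p:upper} we must control what a state can gain by condensing on further patterns. The next lemma does so by comparing $S$ with the whole lattice of odd integers. Let
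\begin{equation}
L(y)=2\sum_{k=1,3,5,\dots}(|y|-k)_+,\qquad\Omega(\sigma)=\E L(\sigma z),\qquad P_*=\max_k\Pr[S=k].
\end{equation}

\begin{lemma}\label{l:lattice}
We have $\Omega(\sigma)\le\sigma^2/2$. If $Y$ is independent of $S$ and $z$, then
\begin{equation}
\E L(Y+\sigma z)\le\Omega(\sigma)+\tfrac12\E Y^2,\qquad
\E|S+Y+\sigma z|\le K(\sigma)+\tfrac12P_*\E Y^2 .
\end{equation}
\end{lemma}

\begin{proof}
Differentiation shows that $2L(y)=y^2-\operatorname{dist}(y,2\mathbb Z)^2$, which gives the bound on $\Omega$. The normal law wrapped on $\mathbb R/2\mathbb Z$ is symmetric and unimodal. Hence $\E\operatorname{dist}(y+\sigma z,2\mathbb Z)^2$ is smallest at $y=0$, and the first inequality follows. It says that $\sum_kA_k(y)\le y^2/2$, where
\[
A_k(y)=2\E(|y+\sigma z|-k)_+-2\E(|\sigma z|-k)_+ .
\]
Each $A_k$ is even and convex, so it is nonnegative. Since $S$ is symmetric and odd-valued, $\E|S+y+\sigma z|-K(\sigma)=\sum_{k>0}\Pr[S=k]A_k(y)$. This gives the second inequality.
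\end{proof}

\section{Results}

First, we treat clusters of three patterns. The value $b=0.6$ lies between the two examples, $b=0.55$ and $b=0.61$, that were simulated in \cite{TFKO}.

\begin{theorem}\label{t:three}
Consider Model 1 with $s=3$ and $b=0.6$.

(a) At $\alpha=1/64$, both $(0.654,1)$ and $(0.584,0.654)$ are mixed valleys. The same holds for all $(b,\alpha)$ in a neighbourhood of this point.

(b) There is $\delta>0$ such that the following holds w.h.p.\ for each $\sqrt\alpha\in[0.115,0.13]$. Among the states with $\bar m\ge0.584$, all those within $\delta$ of the greatest depth have $\bar m$ at distance at least $\delta$ from $0.584$ and from $0.654$. They lie above $0.654$ when $\sqrt\alpha=0.115$, and below it when $\sqrt\alpha=0.13$.
\end{theorem}

The two valleys correspond to $\eta$ and $\tilde\eta$. A stored pattern of the cluster has $\bar m\approx0.573$ and lies in neither.

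\begin{proof}
Here $\lambda_1=1.72$, $\lambda_2=0.64$, $\Pr[S=1]=0.24$, $\Pr[S=3]=0.26$ and $m_0=0.68$. Put $t=\sqrt\alpha\ge0.115$. We claim that for any fixed $\sigma\in(0,10/7]$, all states satisfy
\begin{equation}
e(x)\le3\bar m^2+P(\widehat W,\alpha),\qquad \widehat W=\frac{K(\sigma)-3\bar m}{\sigma}.
\label{profile}
\end{equation}

\emph{Two preliminary inequalities.} Let $a\in\mathbb R^3$ be orthogonal to $\one$, and put $d=2\max_\nu|a_\nu|$, so that $d^2\le8|a|^2/3$. Given $S$, the variable $a\cdot\xi^1$ is uniform on a triple of numbers in $[-d,d]$ with sum zero. Such a triple is majorized by $(d,0,-d)$. To bound the mean of a convex function, we may thus replace $a\cdot\xi^1$ by an independent variable uniform on $\{d,0,-d\}$. Its variance is at most $16|a|^2/9$. Since $\lambda_1<16/9$ and $0.13\cdot16/9<0.135\lambda_1$, Lemma~\ref{l:lattice} gives
\begin{equation}
\E\Big|S+a\cdot\xi^1+\sum_{\mu\ne1}u^\mu\cdot\xi^\mu+\sigma'z\Big|
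\le K(\sigma')+0.135\lambda_1\Big(|a|^2+\sum_{\mu\ne1}|u^\mu|^2\Big).
\label{cond}
\end{equation}

The function $W(y)=0.96\varphi(1/y)+1.04\varphi(3/y)$ is increasing. At $y=0$, $0.42$, $0.5$, $0.6$, $0.75$, $1$, $1.3$ it is at least $0$, $0.022$, $0.051$, $0.095$, $0.157$, $0.236$, $0.313$. Using each value on the interval to its right, we get $W(y)+0.115\ge0.27y$ on $[0,10/7]$. Integration yields
\begin{equation}
K(\sigma')+0.135(\sigma^2-\sigma'^2)\le K(\sigma)+t(\sigma-\sigma'),\qquad0\le\sigma'\le\sigma .
\label{trade}
\end{equation}

\emph{Proof of the claim.} For a state $x$, take $\cC$ and $v$ from Proposition~\ref{p:upper} and set
\[
a=m^1-\bar m\one,\quad\tau^2=|a|^2+\sum_{\mu\in\cC\setminus\{1\}}|m^\mu|^2,\quad v^*=\big(\sqrt{v_1^2+\tau^2},\,v_2\big),\quad\rho=|v^*| .
\]
Then $e(x)=3\bar m^2+\rho^2-3\alpha$, and we may assume $\rho>0$. With $r=\sigma/\sigma_{v^*}$, use the test vectors $u^1=\one+ra$, $u^\mu=rm^\mu$ and $v'=rv$, which have bounded norm. Put $\sigma'=r\sigma_v$. Then $\sigma^2-\sigma'^2=\lambda_1r^2\tau^2$, and the triangle inequality gives $rD(v^*)-rD(v)\ge t(\sigma-\sigma')$. Eqs.~(\ref{upper}), (\ref{cond}) and (\ref{trade}) therefore imply
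\[
3\bar m+r\rho^2\le K(\sigma)+rD(v^*).
\]
With $c_k=\sqrt{\lambda_k}v_k^*/\sigma_{v^*}$, this reads $\rho^2\le\sum_kv_k^*\sqrt{\lambda_k}(c_k\widehat W+\sqrt{\alpha_k})$. By the Cauchy--Schwarz inequality, $\rho^2\le3\alpha+P(\widehat W,\alpha)$, which is eq.~(\ref{profile}).

\emph{Numerical values.} Inserting $c_1\le1-c_2^2/2$ in the linear term of eq.~(\ref{P}) gives, for $W\ge0$,
\begin{equation}
P(W,t^2)\le1.72W^2+3.44\,tW+\frac{0.8192\,t^2W}{1.72\,t+1.08\,W}.
\label{Pplus}
\end{equation}
We have $K(\sigma)=2.04+\sigma[0.96\,\psi(1/\sigma)+1.04\,\psi(3/\sigma)]$, where $\psi(y)=\varphi(y)-y\Pr[z>y]$. A table of the normal law gives, to within $10^{-6}$,
\[
\begin{array}{c|ccccc}
1/\sigma&2.4&1.8&1.4&1&0.7\\\hline
K(\sigma)&\ 2.041088\ &\ 2.047614\ &\ 2.065146\ &\ 2.120380\ &\ 2.245559
\end{array}
\]
Eqs.~(\ref{profile}) and (\ref{Pplus}) now give the upper bounds on $e(x)$ shown in the last three columns below. A row that lists two values of $1/\sigma$ is valid for both.
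\[
\begin{array}{c|c|c|ccc}
\bar m&1/\sigma&\widehat W\le&\ t=0.115\ &\ t=0.125\ &\ t=0.13\\\hline
0.680&2.4&0.00262&&&1.3886\\
0.674&2.4,\ 1.8&0.04611&&&1.3895\\
0.662&1.8,\ 1.4&0.11091&&&1.3900\\
0.654&1.4&0.14441&1.3806&1.3862&1.3889\\
0.642&1.4,\ 1&0.19481&1.3841&&\\
0.609&1,\ 0.7&0.29339&1.3830&&\\
0.584&0.7&0.34550&1.3718&1.3846&1.3911
\end{array}
\]
The bound (\ref{profile}) is continuous and convex in $\bar m$, and consecutive rows share a value of $\sigma$. So the larger of two consecutive entries holds between their rows. Also $\bar m\le0.68+o(1)$ for all states.

We apply Proposition~\ref{p:lower} twice, with $\Gamma\ge0.996$. At $1/\sigma=2.4$ we have $m=0.677377$ and $W=0.021499$, and we choose $c_2=0.4$. At $\sigma=1$ we have $m=0.627826$ and $W=0.236901$, and we choose $c_2=0.25$. We obtain a symmetric state in each of the two intervals, with respective depths at least
\begin{equation}
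e_1(t)=1.3772+0.083\,t,\qquad e_2(t)=1.27523+0.8926\,t .
\end{equation}

\emph{Conclusion.} At $t=0.125$ both depths exceed $1.3868$, while the states at $\bar m=0.654$ and $\bar m=0.584$ have depth at most $1.3862$. This proves (a) at the given point. Every numerical inequality needed at $t=0.125$ has room to spare, so (a) persists nearby.

The bounds at $0.654$ and $0.584$ are convex in $t$. By the table they lie strictly below $e_1$ on $[0.115,0.125]$, and strictly below $e_2$ on $[0.125,0.13]$. At $t=0.115$, the depth on $[0.584,0.654]$ is at most $1.3841<e_1$. At $t=0.13$, the depth on $[0.654,1]$ is at most $1.3900<e_2$. This proves (b).
\end{proof}

In Theorem~\ref{t:three} the two mixed states are metastable, since Proposition~\ref{p:lower} with large $\sigma$ gives deeper states. Next, we show that for larger clusters the transition takes place in the equilibrium of the whole network.

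\begin{theorem}\label{t:large}
There is $s_0$ such that the following holds for Model 1 with any odd $s\ge s_0$ and $b=3/(4\sqrt s)$. There are loading rates $\alpha_-<\alpha_c<\alpha_+$ of order $s^{-2}$ and levels $0<\ell'<\ell<1$ such that $(\ell',\ell)$ and $(\ell,1)$ are mixed valleys at $\alpha_c$, and $M$ jumps across $\ell$ in $[\alpha_-,\alpha_+]$.
\end{theorem}

The proof reduces the ground state problem to the maximization of an explicit function of one variable, which is not concave (see Appendix~\ref{a:large}).

The number two in these theorems is not imposed by the Hebbian rule or by the two-stage form of the correlations.

\begin{theorem}\label{t:many}
For every $n\ge2$ there are an odd $s$, a law of graded parents, levels $0<\ell_0<\dots<\ell_n<1$ and loading rates $\alpha^{(1)}>\dots>\alpha^{(n)}>0$ with the following properties.

(a) At every loading rate $\alpha\in(0,\alpha^{(1)}]$, all $n$ intervals $(\ell_{j-1},\ell_j)$ are mixed valleys.

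(b) For $1\le j<n$, $M$ jumps across $\ell_j$ in $[\alpha^{(j+1)},\alpha^{(j)}]$. At $\alpha^{(j)}$, $1\le j\le n$, the ground states w.h.p.\ have $M\in(\ell_{j-1},\ell_j)$.
\end{theorem}

As the loading rate grows, such a network loses its concept in a cascade of at least $n-1$ first-order transitions, all inside the retrieval phase. The parents are chosen to be nearly Gaussian. For Gaussian parents, signal and cross-talk can be exchanged at no cost to leading order, so a small change of the law is enough to shape the valleys (see Appendix~\ref{a:many}).

\section{Discussion}

We have shown that one cluster can support two, or arbitrarily many, mixed states. To identify the cause, we turn to Model 3 of \cite{TFKO}, in which the other clusters are replaced by Sherrington--Kirkpatrick (SK) couplings,
\begin{equation}
J_{ij}=\frac1N\sum_{\nu=1}^s\xi_i^{1,\nu}\xi_j^{1,\nu}+\frac{J}{\sqrt N}\,g_{ij}.
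\label{model3}
\end{equation}
Here $g_{ij}=g_{ji}$ are independent standard normal variables. The depth is defined by the first equality in eq.~(\ref{depth}).

\begin{theorem}\label{t:sk}
For any $s$, any law of the parents and any $J>0$, the network (\ref{model3}) does not have two disjoint mixed valleys.
\end{theorem}

The proof uses the full Parisi formula (see Appendix~\ref{a:sk}). Together, Theorems~\ref{t:many} and~\ref{t:sk} show that Hebbian cross-talk cannot in general be imitated by SK couplings of any strength. The reason is visible in eq.~(\ref{upper}). In the Hebbian network the amplitude of the cross-talk depends on the state, which can enlarge it by overlapping the uncondensed patterns. The depth is maximized over this amplitude, and there may be several local maxima. In Model 3 the amplitude is fixed. This supports the explanation offered in \cite{TFKO}.

Some questions remain. Bi-stability of Model 1 was conjectured in \cite{TFKO} for every odd cluster size. We have proved it for $s=3$ and for odd $s\ge s_0$, where $s_0$ is not explicit, and the sizes in between are open. Each of our valleys contains symmetric states below its barrier, but we have not shown that its deepest state is exactly symmetric.

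Finally, our results are static. They give fixed points of the synchronous dynamics and barriers for single-flip dynamics. They do not describe the transient from a mixed state to a single pattern, which was proposed in \cite{TFKO} as a model of the face-responsive neurons recorded by Sugase et al.\ \cite{Sugase}.

\appendix

\section{}\label{a:upper}

We prove Proposition~\ref{p:upper}. Constants $C,c>0$ may depend on $s$ and $\alpha$. The $N\times ps$ matrix of patterns has operator norm at most $C\sqrt N$, both w.h.p.\ and in mean, by the usual net argument for sub-Gaussian matrices. The same holds if the $\xi_i^\mu$ are replaced by Gaussian vectors of the same covariance.

Fix real numbers $h_i$, a nonempty set $\cX$ of states, and a nonempty compact set $\cU$ of vectors $w=(w^\mu)$ with $|w|\le1$ and $\max_\mu|w^\mu|\le\delta$. Put
\begin{equation}
T=\max_{x\in\cX,\,w\in\cU}\frac1N\sum_ix_i\Big(h_i+\sum_\mu\xi_i^\mu\cdot w^\mu\Big),
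\end{equation}
and let $T^G$ be its Gaussian version.

\begin{lemma}\label{l:univ}
For every $\varepsilon>0$ there is $\delta>0$ such that $|\E T-\E T^G|\le\varepsilon$ for large $N$, uniformly in $h$, $\cX$ and $\cU$. Each of $T$ and $T^G$ deviates from its mean by more than $\varepsilon$ with probability at most $Ce^{-c\varepsilon^2N}$.
\end{lemma}

\begin{proof}
The maximum is a convex $N^{-1/2}$-Lipschitz function of the independent vectors $\xi_i^\mu$. The second statement is thus Talagrand's inequality \cite{Tal95}, or Gaussian concentration.

For the first we use Lindeberg's method \cite{Chatterjee}. Replace $\cU$ by an $\eta$-net in it of size at most $(3/\eta)^{ps}$. Then replace the maximum by $F=(\beta N)^{-1}\log\sum_{x,w}\exp(\beta N\,\cdot\,)$. The mean changes by at most $C\eta+C\beta^{-1}\log(3/\eta)$.

Let each vector be Gaussian with probability $q$ and binary otherwise, independently. Then $d\E F/dq$ is the sum over $(i,\mu)$ of the mean effect of switching one vector. Expand $F$ in this vector $y$ around $y=0$. The terms of order at most two cancel. The remainder is at most $C\beta^2N^{-1}|y|^3\langle|w^\mu|^3\rangle$, with the Gibbs average taken at an intermediate point. Moving the vector between $0$ and $y$ changes Gibbs weights by a factor at most $e^{2\beta\delta|y|}$.

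If $\beta\delta\le1$, the mean remainder is therefore at most $C\beta^2N^{-1}\E\langle|w^\mu|^3\rangle$, now with the same Gibbs measure for all $(i,\mu)$. Since $\sum_\mu|w^\mu|^3\le\delta$, we get $|d\E F/dq|\le C\beta^2\delta$. Choose $\eta$, then $\beta$, then $\delta$.
\end{proof}

Fix $\cC$ and $(u,v')$ of norm at most one. Condition on the clusters in $\cC$ and take $h_i=\sum_{\mu\in\cC}u^\mu\cdot\xi_i^\mu$. Let $\cX$ contain all states. Let $\cU$ consist of the vectors on the other clusters that have $\max_\mu|w^\mu|\le\delta$ and whose projections $w_1,w_2$ on the two eigenspaces have norms $v_1',v_2'$.

The Gaussian part of $NT^G$ is $\sum_k\sqrt{\lambda_k}\,x^{\mathsf T}G_kw_k$, with independent standard Gaussian matrices $G_k$. Compare it with $\sigma_{v'}\,g\cdot x+\sum_k\sqrt{N\lambda_k}\,g_k\cdot w_k$, where $g,g_k$ are independent standard Gaussian vectors. The mean square increments of the second process exceed those of the first by
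\[
2(N-x\cdot\tilde x)\sum_k\lambda_k(v_k'^2-w_k\cdot\tilde w_k)\ge0 .
\]
The Sudakov--Fernique inequality gives $\E T^G\le N^{-1}\sum_i\E_z|h_i+\sigma_{v'}z|+D(v')+o(1)$. By Lemma~\ref{l:univ} and Hoeffding's inequality,
\begin{equation}
T\le\E\Big|\sum_{\mu\in\cC}u^\mu\cdot\xi^\mu+\sigma_{v'}z\Big|+D(v')+4\varepsilon
\label{Tbound}
\end{equation}
outside an event of exponentially small probability. Hence w.h.p.\ eq.~(\ref{Tbound}) holds for all sets $\cC$ up to a given size and all $(u,v')$ in a given finite net.

For a state $x$, let $\cC=\{1\}\cup\{\mu:|m^\mu|>\varepsilon\delta/2\}$. Its size is bounded because $\sum_\mu|m^\mu|^2\le C$. If $v_k<\varepsilon$, we replace $v_k'$ by zero. This changes the left side of eq.~(\ref{upper}) by at most $\varepsilon$ and does not increase the right side. Now rescale the two projections of $(m^\mu)_{\mu\notin\cC}$ to the lengths $v_1',v_2'$. The resulting vector lies in $\cU$, so the left side of eq.~(\ref{upper}) is at most $T$. Both sides are Lipschitz and homogeneous in $(u,v')$. The proposition follows after renaming $\varepsilon$.

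\section{}\label{a:lower}

We prove Proposition~\ref{p:lower}. Fix $c_1,c_2$ as in eq.~(\ref{P}) and a large integer $n$.

\emph{One site.} Take $\xi^1$, an auxiliary uniform variable and standard normal variables $z_{kj}$ $(k=1,2;\ j\le n)$, all independent. Let $\mathcal F_j$ be generated by the first two and by the $z_{kl}$ with $l\le j$. Put
\[
X=\sgn\Big(S+\frac\sigma{\sqrt n}\sum_{k,j}c_kz_{kj}\Big).
\]
Then $\E[X\xi^{1,\nu}]=m(\sigma)$ and $\E[Xz_{kj}]=c_kW/\sqrt n$, where $W=W(\sigma)$. Moreover $\E[\E(X|\mathcal F_j)^2]=Q(j/n)$, where $Q(q)=\E[\sgn(S+\sigma z)\sgn(S+\sigma z')]$ for standard normal $z,z'$ of correlation $q$. With $w_0=\sqrt{\pi/2}\,W<1$, Gaussian differentiation gives
\[
Q'(q)=\frac{2}{\pi\sqrt{1-q^2}}\,\E\exp\Big(-\frac{S^2}{\sigma^2(1+q)}\Big)\le\frac{2w_0}{\pi\sqrt{1-q^2}} .
\]
Since $Q(1)=1$, we have $Q(q)\ge1-(2w_0/\pi)\arccos q\ge1-w_0\sqrt{1-q}>0$.

Let $A(q)=1-w_0\sqrt{1-q}$ for $q\ge1-\vartheta^2$, and $A(q)=q/(1+\vartheta^2)$ for smaller $q$. The linear piece is tangent to the convex curve, so $A\le Q$. Direct integration gives $\int_0^1\sqrt{A'}\,dq=\Gamma$. Define $a_j\ge0$ by $a_j^2=(1-\varepsilon)[A(j/n)-A((j-1)/n)]$. Then
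\begin{equation}
\sum_ja_j^2=1-\varepsilon,\qquad\frac1{\sqrt n}\sum_ja_j\ge\sqrt{1-\varepsilon}\,\Gamma,\qquad
\sum_{l\le j}a_l^2\le Q\Big(\frac{j-1}n\Big).
\label{aj}
\end{equation}
The second relation is the Cauchy--Schwarz inequality. The third holds for large $n$ because $Q$ is continuous and positive.

We can now choose orthonormal random variables $f_1,\dots,f_n$ such that $f_j$ is $\mathcal F_{j-1}$-measurable and $\E[Xf_j]=a_j$. Indeed, the orthogonal complement of $f_1,\dots,f_{j-1}$ in $L^2(\mathcal F_{j-1})$ is infinite-dimensional. By eq.~(\ref{aj}), the projection of $X$ on it has norm at least $a_j$.

\emph{Gaussian clusters.} Suppose that the clusters $\mu\ge2$ are Gaussian. Then
\[
\sum_{\mu\ge2}|m^\mu|^2=\sum_k\lambda_k|G_k^{\mathsf T}x/N|^2,
\]
where $G_k$ is a standard Gaussian $N\times n_k$ matrix and $n_k/N\to\alpha_k$. We give each site an auxiliary variable, and build vectors $z_{kj}\in\mathbb R^N$ in $n$ rounds.

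In round $j$, evaluate $f_j$ site by site. Orthonormalize the resulting vector against $\psi_1,\dots,\psi_{j-1}$ to obtain a unit vector $\psi_j$. For each $k$, reveal $G_k^{\mathsf T}\psi_j$. Let $r_{kj}$ and $y_{kj}$ be the length and direction of its component orthogonal to $y_{k1},\dots,y_{k,j-1}$. Then reveal $G_ky_{kj}$.

At each stage the unrevealed block of $G_k$ is standard Gaussian, conditionally on all that has been revealed. Hence $r_{kj}^2/N\to\alpha_k$, and the component of $G_ky_{kj}$ orthogonal to $\psi_1,\dots,\psi_j$ is a fresh Gaussian vector. We add independent normal components along $\psi_1,\dots,\psi_j$ to it and call the result $z_{kj}$. The $z_{kj}$ are then independent standard Gaussian vectors, independent of the first cluster and the auxiliary variables. Since $\psi_l^{\mathsf T}G_ky_{kj}=0$ for $l<j$,
\[
G_ky_{kj}=r_{kj}\psi_j+z_{kj}+(\text{a vector of norm }O(1)\text{ in probability}).
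\]

Let $x$ be $X$ evaluated site by site. By the law of large numbers, $m^{1,\nu}(x)\to m(\sigma)$ and $x^{\mathsf T}G_ky_{kj}/N\to\sqrt{\alpha_k}\,a_j+c_kW/\sqrt n$. For each $k$ the $y_{kj}$ are orthonormal. Summing squares over $j$ and using eq.~(\ref{aj}), we find that w.h.p.
\begin{equation}
\sum_{\mu\ge2}|m^\mu|^2\ge\sum_k\lambda_k\big(\alpha_k+2\Gamma c_kW\sqrt{\alpha_k}+c_k^2W^2\big)-C\varepsilon .
\label{gausslower}
\end{equation}

\emph{Binary clusters.} Condition on the first cluster, and let $\cX$ be the set of states with $\max_\nu|m^{1,\nu}-m(\sigma)|\le\varepsilon$. The maximum over $\cX$ of the left side of eq.~(\ref{gausslower}) is $(T^G)^2$, with $h=0$ and $w$ ranging over the unit ball. The law of the optimal $w$ is invariant under rotations of each eigenspace. So w.h.p.\ the restriction $\max_\mu|w^\mu|\le\delta$ does not change $T^G$. Lemma~\ref{l:univ} now transfers eq.~(\ref{gausslower}) to binary clusters, for some $x\in\cX$. Eq.~(\ref{depth}) completes the proof.

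\section{}\label{a:large}

We prove Theorem~\ref{t:large}. In this appendix $o(\cdot)$ and $O(\cdot)$ refer to $s\to\infty$, taken after $N\to\infty$, and constants do not depend on $s$. Put
\[
b_0=\tfrac34,\qquad\gamma=\E|b_0+z|=1.012\ldots,\qquad\kappa=2\varphi(b_0)/\gamma=0.594\ldots
\]
Then $\sqrt s\,m_0\to\gamma$ and $\lambda_1=\lambda_2+b_0^2\to25/16$. The local central limit theorem gives, uniformly in odd $k$,
\[
\sqrt s\,\Pr[S=k]=2\varphi(b_0)e^{-k^2/2s}\cosh(b_0k/\sqrt s)+o(1).
\]
Since $b_0<1$, we obtain $P_*/m_0\to\kappa$, and $\Pr[S=k]/m_0\to\kappa$ for each fixed odd $k$.

We write $s\alpha=t^2m_0^2$, with $t$ in a compact subset of $(0,\infty)$. We measure the depth of a state, and the deficit of a mean overlap $m$, by
\[
\cE(x)=\frac{e(x)-sm_0^2}{m_0^2},\qquad\Delta(m)=\frac{s(m_0^2-m^2)}{m_0^2}.
\]

\emph{Step 1: a function of one variable.} For $\sigma\ge0$ let
\begin{equation}
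V_t(\sigma)=2\kappa\Omega(\sigma)-(\sigma-t)^2,\qquad d(\sigma)=2\kappa[\sigma\Omega'(\sigma)-\Omega(\sigma)].
\end{equation}
Here $\Omega'(\sigma)=4\sum_{k=1,3,\dots}\varphi(k/\sigma)$, so $\Omega''>0$ and $d$ is strictly increasing. As $\Omega\le\sigma^2/2$ and $\kappa<1$, the maximizers of $V_t$ form a nonempty compact set, which tends to $0$ as $t\to0$. A maximizer satisfies $\sigma=t+\kappa\Omega'(\sigma)\ge t$, and consequently
\begin{equation}
V_t(\sigma)=\sigma^2-t^2-d(\sigma).
\label{Vd}
\end{equation}

At $\sigma_*=1/\sqrt3$ we have $\Omega''\ge4\cdot3^{3/2}\varphi(\sqrt3)>1.85>1/\kappa$. Thus $V_t''(\sigma_*)>0$, and $\sigma_*$ is never a maximizer. The values of $t$ with a maximizer below $\sigma_*$, and those with one above $\sigma_*$, form two nonempty closed sets that cover $(0,\infty)$. They therefore meet at some $t_c$. Since $V_t-V_{t_c}=2(t-t_c)\sigma+\text{const}$, all maximizers lie below $\sigma_*$ for $t<t_c$ and above it for $t>t_c$.

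\emph{Step 2: deep states.} Let $\sigma$ maximize $V_t$. Dominated convergence gives $(K(\sigma)-sm_0)/m_0\to\kappa\Omega(\sigma)$ and $W(\sigma)/m_0\to\kappa\Omega'(\sigma)=\sigma-t$. Hence $\Delta(m(\sigma))\to d(\sigma)$ and $\Gamma\to1$. Proposition~\ref{p:lower} with $c_2=1$ gives a symmetric state of overlap $m(\sigma)$ with
\begin{equation}
\cE(x)\ge-d(\sigma)+(\sigma-t)^2+2t(\sigma-t)-o(1)=\max V_t-o(1).
\label{deep}
\end{equation}

\emph{Step 3: deep states select one cluster.} We show that if $\cE(x)\ge-O(1)$, then $|\bar m^\mu|\ge0.95m_0$ for some $\mu\in\cC$. Let $(u,v')$ be the unit vector in the direction of $((m^\mu)_{\mu\in\cC},v)$. As $D(v')\le\sqrt{s\alpha}\to0$, eq.~(\ref{upper}) gives
\begin{equation}
\gamma-o(1)\le\Big(\sum_\mu|m^\mu|^2\Big)^{1/2}\le\E\Big|\sum_{\mu\in\cC} u^\mu\cdot\xi^\mu+\sigma_{v'}z\Big|+o(1).
\label{global}
\end{equation}
It suffices to prove that $\max_\mu t_\mu^2\to1$, where $t_\mu=u^\mu\cdot\one/\sqrt s$.

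Write $\pi^\mu=b\epsilon_\mu$ with random signs $\epsilon_\mu$. Then
\[
\sum_\mu u^\mu\cdot\xi^\mu=b_0\sum_\mu\epsilon_\mu t_\mu+\sum_{\mu,\nu}u^{\mu,\nu}(\xi^{\mu,\nu}-\pi^\mu).
\]
Given the parents, the terms of the last sum are independent and centred. Call a term large if $|u^{\mu,\nu}|>s^{-1/4}$, and let $1-\theta$ be the sum of the squares of these coefficients. There are at most $\sqrt s$ large terms, so they contribute a vector of norm at most $s^{-1/4}$ to $(t_\mu)$. Thus $\sum_\mu t_\mu^2+v_1'^2\le\theta+o(1)$.

By the central limit theorem, the small terms together with $\sigma_{v'}z$ may be replaced in eq.~(\ref{global}) by $\sqrt\theta\,z+b_0v_1'z'$, where $z'$ is an independent standard normal variable. The right side becomes $\E g(R^2,\theta)+o(1)$, where
\[
g(r,\theta)=\E|\sqrt r+\sqrt\theta z|,\qquad R=b_0\sum_\mu\epsilon_\mu t_\mu+b_0v_1'z'+(\text{large terms}).
\]
Here $\E R^2\le b_0^2\theta+1-\theta+o(1)$, and every moment of $R$ is bounded.

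The function $g$ is increasing and strictly concave in $r$. Moreover $g^2$ is jointly convex. By homogeneity it is enough to check this at $\theta=1$. With $r=h^2$ and $G(h)=\Pr[|z|\le h]$, we have $\partial_rg^2=G^2+2\varphi G/h$. The derivative of this expression in $h$ is $2\varphi h^{-2}[(h^2-1)G+2h\varphi]$. The bracket vanishes at $0$ and has derivative $2hG\ge0$, which proves the convexity.

Pass to a subsequence along which $\theta$ and the law of $R$ converge. In the limit,
\[
\gamma\le\E g(R^2,\theta)\le g(b_0^2\theta+1-\theta,\theta)\le(\theta\gamma^2+1-\theta)^{1/2}.
\]
Since $\gamma>1$, this forces $\theta=1$ and $R^2=b_0^2$ almost surely. The large terms thus vanish, and $\E R^4=3(\E R^2)^2-2b_0^4\sum_\mu t_\mu^4+o(1)$ yields $\sum_\mu t_\mu^4\to1$. As $\sum_\mu t_\mu^2\le1$, the assertion follows.

\emph{Step 4: the depth near one cluster.} Suppose that $|\bar m^\mu|\ge0.95m_0$ for some $\mu\in\cC$. To ease notation, take $\mu=1$ and $m=\bar m>0$. By eq.~(\ref{upper}), $m\le m_0$ and $\sum_\mu|m^\mu|^2=O(1)$. Put
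\[
a=m^1-m\one,\quad\rho^2=\sum_\mu|m^\mu|^2-sm^2,\quad\tau^2=\rho^2-v_2^2,\quad
Z=a\cdot\xi^1+\sum_{\mu\in\cC\setminus\{1\}}m^\mu\cdot\xi^\mu+\sigma_vz .
\]
Taking the overlaps themselves as test vectors gives $sm^2+\rho^2\le\E|mS+Z|+D(v)$. Therefore
\begin{equation}
e(x)\le2\E|mS+Z|+2D(v)-sm^2-\rho^2-t^2m_0^2 .
\label{dual}
\end{equation}
Let $B(h,y)=|h+y|-|h|-y\sgn h$. This function is nonnegative, is $2$-Lipschitz in $y$, and vanishes for $|y|\le|h|$. Also $\sum_{k\text{ odd}}B(mk,y)=mL(y/m)$. Since $\E[Z|S]=0$,
\begin{equation}
\E|mS+Z|=smm_0+\sum_k\Pr[S=k]\,\E[B(mk,Z)\,|\,S=k].
\label{Bsum}
\end{equation}

Given $S=k$, choose a random sign, and flip uniformly chosen components of $\xi^1$ of the appropriate sign until the sum equals the chosen sign. This takes at most $(|k|+1)/2$ flips. The resulting vector $\zeta$ is uniform on $\{\one\cdot\zeta=\pm1\}$, whatever $k$ is. Let $Z_*$ be $Z$ with $\zeta$ in place of $\xi^1$. Any exchangeable vector $y$ satisfies $\E(a\cdot y)^2\le|a|^2\E|y|^2/(s-1)$. Hence
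\[
\E[(Z-Z_*)^2\,|\,S=k]\le C\rho^2|k|/s,\qquad\E(a\cdot\zeta)^2\le\lambda_1|a|^2 .
\]

Both $Z$ and $Z_*$ have conditional fourth moments at most $C\rho^4$. For the terms $a\cdot\xi^1$ and $a\cdot\zeta$, this follows from the comparison with sampling with replacement \cite{Hoeffding}. By the Cauchy--Schwarz and Markov inequalities, replacing $Z$ by $Z_*$ in eq.~(\ref{Bsum}) costs at most
\[
CP_*\sum_{k\text{ odd}}\rho\sqrt{\frac{|k|}s}\,\min\Big\{1,\frac{\rho^2}{m^2k^2}\Big\}\le C\rho^{5/2}s^{-1/4}=o(\rho^2).
\]

In law, $Z_*=Y+\sqrt{\lambda_2}\,v_2z$ with $Y$ independent of $z$ and $\E Y^2\le\lambda_1\tau^2$. By Lemma~\ref{l:lattice}, the sum in eq.~(\ref{Bsum}) is at most $P_*[m\Omega(v_2/m)+\lambda_1\tau^2/(2m)]+o(\rho^2)$. We also have $D(v)\le tm_0v_2+o(m_0\rho)$ and $(25/16)\kappa/0.95<0.98$. Eq.~(\ref{dual}) becomes
\[
e(x)-sm_0^2\le-s(m-m_0)^2+2\kappa m_0m\,\Omega(v_2/m)-(v_2-tm_0)^2-0.02\tau^2+o(\rho^2+m_0^2).
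\]
The term containing $\Omega$ is at most $0.63v_2^2$. If $\cE(x)\ge-O(1)$, it follows that $\rho=O(m_0)$ and $m/m_0\to1$. In particular $M=m$, and
\begin{equation}
\cE(x)\le V_t(v_2/m_0)-0.02\,\tau^2/m_0^2+o(1).
\label{local}
\end{equation}

\emph{Step 5: conclusion.} Consider any sequence with $s\to\infty$, $t$ convergent, and $\cE(x)\ge\max V_t-o(1)$. By Step 3 and eq.~(\ref{local}), $\tau/m_0\to0$, and along a subsequence $v_2/m_0$ tends to a maximizer $\sigma$ of the limiting $V_t$. Eqs.~(\ref{depth}) and (\ref{Vd}) then give
\[
\Delta(M)=\rho^2/m_0^2-t^2-\cE(x)\ \longrightarrow\ d(\sigma).
\]

Fix $0<t_-<t_c<t_+$, and fix $\sigma^*$ larger than all maximizers of $V_{t_c}$. Define $\ell,\ell'>0$ by $\Delta(\ell)=d(\sigma_*)$ and $\Delta(\ell')=d(\sigma^*)$. By compactness there is $\eta>0$ such that, for large $s$ and all $t\in[t_-,t_+]$, every state with $\cE(x)\ge\max V_t-\eta$ satisfies $|\Delta(M)-d(\sigma_*)|\ge\eta$. In the same way, such a state has $M>\ell$ at $t_-$, has $M<\ell$ at $t_+$, and has $\Delta(M)\le d(\sigma^*)-\eta$ at $t_c$. Together with eq.~(\ref{deep}), this proves the jump.

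At $t_c$, Step 2 supplies symmetric states with $\cE\ge\max V_{t_c}-o(1)$ in both $(\ell',\ell)$ and $(\ell,1)$. A state with $\bar m$ close to $\ell$ or $\ell'$ has $\cE<\max V_{t_c}-\eta$, because otherwise $M=\bar m$ by Step 4. So both intervals are mixed valleys.

\section{}\label{a:many}

We prove Theorem~\ref{t:many}. Let $\sigma_j=2^{-j}$ for $1\le j\le n$, and let $\eta=4^{-n}/100$. Choose disjoint closed intervals $B_j\subset(1/2,1)$ around the points $1-\sigma_j^2$, so short that $\sqrt{1-\theta}\le\sigma_j+\eta$ on $B_j$. Choose separating points
\[
\tfrac12<q_0<B_1<q_1<\dots<B_n<q_n<1 .
\]
Let $F\ge0$ be continuous on $[0,1]$ and zero outside the $B_j$. On $B_j$, let it have the maximum value $1-\sigma_j^2/2$, attained at $1-\sigma_j^2$.

\emph{Step 1: the parents.} For an even function $h$ with $\E h(z)=\E z^2h(z)=0$, Mehler's formula gives
\[
f(\theta):=\E\big[h(z)\,|\sqrt\theta z+\sqrt{1-\theta}z'|\big]=\sum_{k\ge2}h_ka_k\theta^k .
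\]
Here $z'$ is an independent copy of $z$, and $h_k,a_k$ are the coefficients of $h(z)$ and $|z|$ on the normalized Hermite polynomial of degree $2k$. No $a_k$ vanishes, and $|f(\theta)|\le\theta^2(\E h^2)^{1/2}$.

By Weierstrass' theorem applied to $F(\theta)/\theta^2$, some polynomial $h$ gives $|f-F|\le\eta\theta^2/2$. Smooth even functions of compact support that obey the two linear constraints are dense in $L^2$ among all even functions that obey them. We fix such a function $h$ with $|f-F|\le\eta\theta^2$.

For small $\epsilon>0$, let $A$ have density $\varphi(1+\epsilon h)$. It is symmetric and has variance one. We claim that for independent copies $A_\mu$ and any finitely many nonnegative weights with $\theta_0+\sum_\mu\theta_\mu=1$,
\begin{equation}
\E\Big|\sum_\mu\sqrt{\theta_\mu}A_\mu+\sqrt{\theta_0}\,z\Big|=\sqrt{2/\pi}+\epsilon\sum_\mu f(\theta_\mu)+O(\epsilon^2),
\label{expand}
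\end{equation}
uniformly in the weights and their number.

The characteristic function of $A$ is $e^{-\omega^2/2}+\epsilon r(\omega)$, where $r$ is an even Schwartz function with $r(0)=0$. Put $\chi(\omega)=(1+\omega^2/8)^{-2}$. Then $|r|\le C\omega^2\chi$, and $e^{-\omega^2/2}+\epsilon|r|\le\chi$ for small $\epsilon$. Also $\prod_{\mu\ge0}\chi(\sqrt{\theta_\mu}\,\omega)\le\chi(\omega)$. Telescoping twice, we see that the characteristic function of the sum differs from its first-order expansion in $\epsilon$ by at most $C\epsilon^2\omega^4\chi(\omega)$. Eq.~(\ref{expand}) follows from $|y|=(2/\pi)\int_0^\infty(1-\cos\omega y)\,\omega^{-2}d\omega$.

As the parent we take $A$ truncated to $[-T,T]$ and divided by $T$. The variable $\hat S=S/\sqrt{s\lambda_1}$ tends to $A$ in $L^2$ when first $s\to\infty$ and then $T\to\infty$. We choose $\epsilon$ small, then $T$ large, then $s$ odd and large. Eq.~(\ref{expand}) then holds with $\hat S$ in place of $A$.

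\emph{Step 2: the bounds.} Let $\sqrt\alpha=\epsilon t$ with $0<t\le1/2$. We rank the states by
\[
\Psi(x)=\epsilon^{-1}\big[(e(x)/\lambda_1+\alpha)_+^{1/2}-\sqrt{2/\pi}\,\big].
\]
For a state $x$, put $t_\mu=\sqrt{s/\lambda_1}\,\bar m^\mu$ and $R^2=\sum_{\mu\in\cC}t_\mu^2+v_1^2/\lambda_1$. Set $\theta_\mu=t_\mu^2/R^2$ for $\mu\in\cC$, and $\theta_0=1-\sum_\mu\theta_\mu$.

Test eq.~(\ref{upper}) along the part of the overlaps that lies in the eigenspace of $\lambda_2$. This shows that the norm of that part is at most $\sqrt{\lambda_2}+\sqrt{\alpha_2\lambda_2}$. Since $\lambda_1\ge sb^2$, we get $e(x)/\lambda_1+\alpha\le R^2+O(s^{-1/2})$ for fixed $T$. Testing along the part in the eigenspace of $\lambda_1$ gives
\[
R\le\E\Big|\sum_\mu\sqrt{\theta_\mu}\hat S_\mu+\sqrt{\theta_0}\,z\Big|+\sqrt{\alpha\theta_0}.
\]
By eq.~(\ref{expand}), every state therefore satisfies
\begin{equation}
\Psi(x)\le\sum_{\mu\in\cC}F(\theta_\mu)+t\sqrt{\theta_0}+2\eta .
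\label{Psiup}
\end{equation}
The same inequalities show that $R=\sqrt{2/\pi}+O(\epsilon)$ whenever $\Psi(x)\ge0$.

In the other direction, apply Proposition~\ref{p:lower} with $c_1=1$. Choose $\sigma$ so that $X=\sgn(S+\sigma z)$ equals $\sgn\big((1-\sigma_j^2)^{1/2}\hat S+\sigma_jz\big)$. We obtain a symmetric state $x^{(j)}$ with
\[
e(x^{(j)})/\lambda_1+\alpha\ge(\E\hat SX)^2+(\E zX+\Gamma\sqrt\alpha)^2 .
\]
The Cauchy--Schwarz inequality and eq.~(\ref{expand}) give
\begin{equation}
\Psi(x^{(j)})\ge1-\sigma_j^2/2+0.94\,t\sigma_j-2\eta>0.8 .
\label{Psilow}
\end{equation}
This state has $t_1=\E\hat SX$, so $(\pi/2)t_1^2\to1-\sigma_j^2$ as $\epsilon\to0$.

\emph{Step 3: conclusion.} Put $\ell_j=(2\lambda_1q_j/\pi s)^{1/2}$. Suppose that $\Psi(x)\ge0.7$. By eq.~(\ref{Psiup}), some $\theta_\mu$ lies in some $B_k$. Then $(\pi/2)t_\mu^2$ is within $O(\epsilon)$ of $B_k$, and the same quantity is less than $1/2$ for every other cluster. Hence both $M$ and $\bar m$ stay away from all the $\ell_j$. With eq.~(\ref{Psilow}), this proves (a). It also shows that near-ground states avoid all the levels $\ell_j$, uniformly in $t\le1/2$.

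Finally, let $t=\sigma_j$, which defines $\alpha^{(j)}=\epsilon^2\sigma_j^2$. Then $\Psi(x^{(j)})\ge1+0.44\sigma_j^2-2\eta$. A state with $\theta_\mu\in B_k$ for some $k\ne j$ has
\[
\Psi(x)\le1-\sigma_k^2/2+\sigma_j\sigma_k+3\eta\le1+0.375\sigma_j^2+3\eta ,
\]
which is strictly smaller. So the near-ground states at $\alpha^{(j)}$ have $M\in(\ell_{j-1},\ell_j)$. This proves (b).

\section{}\label{a:sk}

We prove Theorem~\ref{t:sk}. As in \cite{Chen}, we pass to the SK model in a field. Write $e(x)=|m^1|^2+2G(x)-s/N$, where $G(x)=JN^{-3/2}\sum_{i<j}g_{ij}x_ix_j$, and put
\[
\Lambda(h)=\lim_{N\to\infty}\max_x\,[G(x)+hs\bar m(x)],\qquad h\ge0 .
\]

The Parisi formula with independent random fields \cite[Chap.~14]{TalII} gives the limiting free energy at inverse temperature $\beta$. It is an infimum, over distribution functions $\zeta$ on $[0,1]$, of $\E\Phi_\zeta(0,\beta hS)$ plus a term independent of $h$. Here
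\[
\partial_q\Phi_\zeta+\tfrac12\beta^2J^2(\Phi_\zeta''+\zeta\,\Phi_\zeta'^2)=0,\qquad\Phi_\zeta(1,y)=\log\cosh y .
\]
Dividing by $\beta$ and letting $\beta\to\infty$ shows that the limit $\Lambda$ exists in probability.

The function $\Phi_\zeta(0,y)$ is concave in $y^2$. This is proved in \cite[Sec.~2]{Ali}, and we include a short argument. The bounded odd function $u=\Phi_\zeta'''$ solves
\[
\partial_qu+\tfrac12\beta^2J^2(u''+2\zeta\Phi_\zeta'u'+6\zeta\Phi_\zeta''u)=0,
\]
and $u(1,y)\le0$ for $y\ge0$. By the maximum principle on the half-line, $u\le0$ there, so $\Phi_\zeta'(0,y)/y$ is nonincreasing.

Infima and limits preserve concavity. Thus $\Lambda$ is concave in $h^2$, as well as convex in $h$. It follows that $\Lambda$ is continuously differentiable on $(0,\infty)$ and that $\Lambda'(h)/h$ is nonincreasing. Clearly $\Lambda'(h)\to sm_0$ as $h\to\infty$.

We also have $\Lambda'(0+)=0$. Indeed, by Jensen's inequality and gauge symmetry, $\Lambda(h)$ is at most the SK ground state value in the constant field $sh$, with equality at $h=0$. By the zero-temperature Parisi formula, that value is an attained minimum of even differentiable functions of the field \cite{AC,CHL}. Using the minimizer at $h=0$ gives $\Lambda(h)\le\Lambda(0)+o(h)$.

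Let $C(m)=\inf_{h\ge0}[\Lambda(h)-hsm]$ and $\bar e(m)=sm^2+2C(m)$, which are continuous on $[0,m_0]$. A state whose $s$ overlaps all tend to $m$ has depth at most $\bar e(m)+o(1)$. For $0<m<m_0$, choose $h(m)>0$ with $\Lambda'(h(m))=sm$. The maximizer in this field has $\bar m\to m$ and $G\to C(m)$, so its depth is at least $\bar e(m)-o(1)$.

Now $\bar e'(m)=2s(m-h(m))$ almost everywhere, and $m/h(m)=\Lambda'(h)/(sh)$ is nonincreasing in $m$. Hence $\bar e$ is unimodal.

Suppose that two disjoint mixed valleys contain symmetric states at $m_1<m_2$. Let $\ell_1\le\ell_2$ be their end points that lie between $m_1$ and $m_2$. The definition of a valley requires $\bar e(\ell_1)<\bar e(m_1)$ and $\bar e(\ell_2)<\bar e(m_2)$. Unimodality gives $\bar e(\ell_j)\ge\min\{\bar e(m_1),\bar e(m_2)\}$ for both $j$, which is a contradiction.

\begin{thebibliography}{99}
\bibitem{Amari} S. Amari, Biol. Cybern. \textbf{26}, 175 (1977).
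\bibitem{Fontanari} J. F. Fontanari, J. Phys. France \textbf{51}, 2421 (1990).
\bibitem{TFKO} K. Toya, K. Fukushima, Y. Kabashima, and M. Okada, \emph{Bi-stability of mixed states in neural network storing hierarchical patterns}, arXiv:cond-mat/9909276.
\bibitem{SF} M. Shiino and T. Fukai, J. Phys. A \textbf{25}, L375 (1992).
\bibitem{CK} A. Callegaris and Y. Kabashima, \emph{Dynamical mean-field theory for associative memory with block-correlated patterns}, arXiv:2610.40060.
\bibitem{AGS} D. J. Amit, H. Gutfreund, and H. Sompolinsky, Phys. Rev. Lett. \textbf{55}, 1530 (1985).
\bibitem{Newman} C. M. Newman, Neural Networks \textbf{1}, 223 (1988).
\bibitem{FST} J. Feng, M. Shcherbina, and B. Tirozzi, \emph{On the critical capacity of the Hopfield model}, arXiv:math-ph/0012038.
\bibitem{Gayrard} V. Gayrard, \emph{Mixed memories in Hopfield networks}, arXiv:2504.04879.
\bibitem{BD} A. Barra and F. Durante, \emph{Existence of the thermodynamic limit for the Hopfield model}, arXiv:2610.41938.
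\bibitem{Ali} A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, and J.-C. Mourrat, \emph{Free energy of the Hopfield model}, arXiv:2611.03306.
\bibitem{Stojnic} M. Stojnic, \emph{Capacity of the Hopfield-Hebbian dynamics with correlated patterns}, arXiv:2610.38437.
\bibitem{Stojnic13} M. Stojnic, \emph{Bounding ground state energy of Hopfield models}, arXiv:1306.3764.
\bibitem{Bolthausen} E. Bolthausen, Commun. Math. Phys. \textbf{325}, 333 (2014).
\bibitem{Subag} E. Subag, Commun. Pure Appl. Math. \textbf{74}, 1021 (2021).
\bibitem{Montanari} A. Montanari, \emph{Optimization of the Sherrington--Kirkpatrick Hamiltonian}, Proc. 60th IEEE FOCS (2019).
\bibitem{MZ} A. Montanari and K. Zhou, \emph{Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time?}, arXiv:2406.02970.
\bibitem{BC} M. Biskup and L. Chayes, Commun. Math. Phys. \textbf{238}, 53 (2003).
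\bibitem{PV} N. Parga and M. A. Virasoro, J. Physique \textbf{47}, 1857 (1986).
\bibitem{Sugase} Y. Sugase, S. Yamane, S. Ueno, and K. Kawano, Nature \textbf{400}, 869 (1999).
\bibitem{Tal95} M. Talagrand, Publ. Math. IH\'ES \textbf{81}, 73 (1995).
\bibitem{Chatterjee} S. Chatterjee, Ann. Probab. \textbf{34}, 2061 (2006).
\bibitem{Hoeffding} W. Hoeffding, J. Amer. Statist. Assoc. \textbf{58}, 13 (1963).
\bibitem{Chen} W.-K. Chen, \emph{On the mixed even-spin Sherrington--Kirkpatrick model with ferromagnetic interaction}, arXiv:1105.2604.
\bibitem{TalII} M. Talagrand, \emph{Mean Field Models for Spin Glasses}, Vol.~II (Springer, 2011).
\bibitem{AC} A. Auffinger and W.-K. Chen, Ann. Probab. \textbf{45}, 4617 (2017).
\bibitem{CHL} W.-K. Chen, M. Handschy, and G. Lerman, Probab. Theory Relat. Fields \textbf{171}, 53 (2018).
\end{thebibliography}

\end{document}
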